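# Distributed Algorithms for Exact Betweenness Ranking and All Triples Shortest Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Betweenness centrality (BC) is commonly used to rank the vertices of a network. We ask whether a network can compute this ranking exactly in the CONGEST model. We consider weakly connected directed graphs on $n$ vertices, with positive polynomially bounded integer weights and bidirectional links. If a message can hold the number of shortest paths between any two vertices, we give a randomized $\tilde O(n)$-round algorithm that sorts all vertices by exact BC, ties included. In contrast, with $B$-bit messages, both computing one exact BC value and ranking deterministically require $\Omega(n^2/B)$ rounds, even in unweighted graphs of constant diameter.

Our main tool extends all pairs shortest paths to triples. Under the same assumptions, in $\tilde O(n)$ rounds every set of three vertices is assigned to a node that learns all distances and shortest path counts among the three. This algorithm is deterministic for unweighted graphs and for weighted dags. For sets of four vertices, $\Omega(n^2/B)$ rounds are necessary.

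## 1 Introduction

Pontecorvi and Ramachandran [20] gave $O(n)$-round distributed algorithms for all pairs shortest paths (APSP) and betweenness centrality in unweighted directed graphs and in weighted directed acyclic graphs (dags). With $O(\log n)$-bit messages, their algorithms approximate BC with inverse polynomial error. For exact BC they assume that a message is large enough for any shortest path count. In this paper we ask what can be computed exactly under that assumption.

The assumption does not suffice for the exact values. The accumulation phase of [20] transmits sums of fractions, which can be far longer than any path count, and we show that no algorithm avoids this. Rounding does not give the exact ranking either, since two BC values can differ by a nonzero amount of at most $2^{-\Omega(n^2)}$ even when all counts are polynomial.

Nevertheless, we show that the exact ranking can be found in $\tilde O(n)$ rounds. Our algorithm has no accumulation phase. Each term in the definition of BC involves three vertices, and we arrange for every term to be known exactly at one node.

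**Betweenness Centrality.** Let $G=(V,E)$ be a directed graph with $n\ge 3$ vertices and $m$ arcs. Let $d(s,t)$ be the distance from $s$ to $t$, let $\sigma_{st}$ be the number of shortest paths from $s$ to $t$, and let $\sigma_{\max}=\max_{s,t}\sigma_{st}$. For distinct $s,v,t$, the number $\sigma_{st}(v)$ of these paths through $v$ is $\sigma_{sv}\sigma_{vt}$ if $d(s,v)+d(v,t)=d(s,t)<\infty$, and is $0$ otherwise. Then

$$BC(v)=\sum_{s,t}\frac{\sigma_{st}(v)}{\sigma_{st}},$$

where the sum is over ordered pairs of distinct vertices $s,t\neq v$ with $d(s,t)<\infty$.

### 1.1 CONGEST Model

Throughout, $G$ is weakly connected and has integer weights between $1$ and $\mathrm{poly}(n)$. Undirected graphs are treated as symmetric digraphs. As in [20], the communication network $N$ is the simple undirected graph underlying $G$.

In one round a node may send a *word* of $O(B)$ bits to each neighbor, where $B\ge\log n$. Different neighbors may be sent different words, and local computation is free. We assume that $n$ is known and that the IDs are $1,\dots,n$, which can be arranged in $O(n)$ rounds. On a tree, $A$ words can be collected at the root or broadcast from it, and $A$ word-sized sums can be computed, in $O(n+A)$ rounds [19].

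The notation $\tilde O$ hides factors polylogarithmic in $n$. The abbreviation w.h.p. means with probability at least $1-n^{-\gamma}$, for any desired constant $\gamma$.

## 2 Our Results

**Exact ranking.**

**Theorem 1.** *If $\sigma_{\max}\le 2^B$, there is a randomized $\tilde O(n)$-round algorithm after which, w.h.p., every node knows the exact order of all BC values, including ties. With $O(\log n)$-bit messages and no assumption on the counts, the same task takes $\tilde O(n\log(2\sigma_{\max}))$ rounds.*

For example, an unweighted graph of diameter $D$ has $\sigma_{\max}\le n^D$, so it can be ranked in $\tilde O(nD)$ rounds with $O(\log n)$-bit messages.

**All triples shortest paths.** In this problem every set of three vertices must be assigned to exactly one node, its *owner*. Each node must know which triples it owns, and it must know $d(a,b)$ and $\sigma_{ab}$ for all $a,b$ in each such triple.

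**Theorem 2.** *If $\sigma_{\max}\le 2^B$, all triples shortest paths can be solved in $\tilde O(n)$ rounds. The algorithm is deterministic if $G$ is unweighted or is a dag, and otherwise succeeds w.h.p. If only distances are required, no assumption on $\sigma_{\max}$ is needed.*

**Lower bounds.**

**Theorem 3.** *Each of the following tasks requires $\Omega(n^2/B)$ rounds on unweighted undirected graphs of constant diameter, where $\sigma_{\max}\le \mathrm{poly}(n)$.*

1. *A designated vertex outputs its exact BC value, with success probability $2/3$.*
2. *Two designated vertices decide deterministically whether their BC values are equal.*
3. *With probability $2/3$, no node outputs a wrong distance, and for every four vertices some node outputs their six distances.*

| Problem | Previous results | Our results |
|---|---|---|
| Exact BC ranking, randomized | $O(m)$ (collect the graph) | $\tilde O(n)$ |
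| Exact BC ranking, deterministic | $O(m)$ | $\Omega(n^2/\log n)$ |
| Exact BC values | $O(m)$, and $\Omega(n/\log n)$ [15] | $\Omega(n^2/\log n)$ |
| All triples shortest paths | $O(m)$ | $\tilde O(n)$ |
| All quadruples shortest paths | $O(m)$ | $\Omega(n^2/\log n)$ |

*Table 1. Rounds for $B=\Theta(\log n)$ and $\sigma_{\max}\le\mathrm{poly}(n)$.*

In the setting of Table 1, Theorem 1 is optimal up to logarithmic factors. An endpoint of a path with arbitrary IDs must receive $\Omega(n\log n)$ bits to learn the ranking.

### 2.1 New Techniques

After APSP, vertex $v$ knows $\sigma_{sv}$ and $\sigma_{vt}$, but not $\sigma_{st}$. A vertex of small degree has no time to learn the missing values, so its triples must be handled by better connected nodes. We find these nodes from the cut structure of $N$.

- **Bootstrapped tree packings** (Section 4). A root connects every vertex to itself by as many arc-disjoint trees as their edge connectivity allows. The root cannot learn the whole network, but $k$ trees carry enough information to construct $2k$ trees.
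- **A hierarchy of minimum cuts** (Section 5). We deterministically build a hierarchy of depth $O(\log^2 n)$. The center of a cluster $S$ can quickly receive $n$ words from each edge leaving $S$, and $|X|$ words from each edge leaving a child $X$. It uses only edges inside $S$, so disjoint clusters work in parallel.
- **Assignment of triples** (Section 6). A triple goes to the center of the smallest cluster containing two of its vertices. The data above suffice to evaluate it.

### 2.2 Related Work

The BC algorithms of Hua et al. [15], Pontecorvi and Ramachandran [20], and Hoang et al. [14] all distribute Brandes' accumulation technique [5]. Crescenzi, Fraigniaud and Paz [9] do so for distance-vector protocols. Ordering vertices without computing their BC values was studied in [23], which gives a sequential heuristic. We know of no earlier CONGEST algorithm for the exact order, or for all triples shortest paths, that is polynomially faster in the worst case than collecting the graph.

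Dolev, Lenzen and Peled [10] divide all triples among the nodes of a congested clique in order to find triangles. Chang et al. [8] list triangles in general networks using expander decompositions, and there the relevant triples are mutually adjacent. Censor-Hillel, Khoury and Paz [7] observed that two players can solve APSP by exchanging $O(n)$ distances per vertex on the cut between them. Our clusters send summaries of this kind. The same paper gives quadratic lower bounds for other problems, including one by reduction from Equality.

Several other ideas are borrowed:

- Tree packings were used for fast dissemination in [6], and cut hierarchies for routing go back to Räcke [21].
- Sparse connectivity certificates are due to Nagamochi and Ibaraki [16]. Building them from spanners follows Parter [18].
- The uncrossing and contraction arguments are those of Gomory and Hu [12].
- The protocol for the sign of a distributed sum is essentially Nisan's [17]; see also Viola [24].

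**Organization of the Paper.** Section 3 reviews known tools. Sections 4 and 5 construct the trees and the hierarchy. Section 6 proves Theorems 2 and 1, and Section 7 proves Theorem 3.

## 3 Shortest Paths and Minimum Cuts

### 3.1 APSP and Number of Shortest Paths

The *summary* of a set of walks is the pair consisting of their minimum weight and the number of walks of that weight. The empty set has summary $(\infty,0)$. We use two operations:

- $\oplus$ keeps the summary of smaller weight, and adds the counts in a tie. It corresponds to disjoint union.
- $\otimes$ adds the weights and multiplies the counts. It corresponds to concatenation when the factorization is unique.

Let $T_X(a,b)$ be the summary of the walks from $a$ to $b$ in $G[X]$. Since weights are positive, $T_V(a,b)=(d(a,b),\sigma_{ab})$.

Counts in a subgraph may exceed $\sigma_{\max}$, so we truncate every count at $2^B$. The truncation of a sum or product depends only on the truncated operands. Hence the final counts for $G$ are exact when $\sigma_{\max}\le2^B$. Distances are never affected.

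**Lemma 4.** *Given a partition of $V$, every vertex $v$ can learn $T_X(a,v)$ and $T_X(v,a)$ for all $a$ in its own class $X$. This takes $O(n)$ rounds deterministically if $G$ is unweighted or a dag, and $\tilde O(n)$ rounds w.h.p. otherwise.*

*Proof.* It suffices to compute $T_X(a,v)$ and then repeat on the reversed graph.

If $G$ is unweighted, delete the arcs between classes and run the algorithm Directed-APSP of [20]. When $n$ is known, it computes distances and counts in any digraph in $2n$ rounds.

If $G$ is weighted, simulate the deletion by giving those arcs a weight larger than $n$ times the maximum weight. For dags, use the $O(n)$-round dag algorithm of [20], which also computes counts. Both algorithms only add counts, so truncation is harmless.

For general weights, the algorithm of Bernstein and Nanongkai [3] gives each $v$ its distances from all sources in $\tilde O(n)$ rounds w.h.p. After neighbors exchange these values, $v$ knows its shortest path predecessors for each source. For one source, each vertex waits for the counts of its predecessors and then announces their sum. This takes at most $n$ rounds and sends $O(1)$ words per edge. By [11], algorithms with total congestion $C$ and individual running time $L$ can be run together in $\tilde O(C+L)$ rounds w.h.p. Here $C,L=O(n)$. ∎

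### 3.2 Minimum Cuts

For an undirected multigraph $H$ and a vertex set $Y$, let $\partial_HY$ be the set of edges with exactly one end in $Y$, and let $\delta_H(Y)=|\partial_HY|$. We use the standard inequalities

$$\delta(X\cap Y)+\delta(X\cup Y)\le\delta(X)+\delta(Y),\tag{1}$$

$$\delta(X\setminus Y)+\delta(Y\setminus X)\le\delta(X)+\delta(Y).\tag{2}$$

The edge connectivity $\lambda(u,v)$ is the minimum of $\delta(Y)$ over sets containing $u$ and not $v$. We put $\lambda(u,u)=\infty$. It satisfies $\lambda(u,w)\ge\min\{\lambda(u,v),\lambda(v,w)\}$.

Fix a root $r$ and write $\lambda(v)=\lambda(v,r)$. For $v\ne r$, the sets attaining $\lambda(v)$ are closed under intersection by (1). Let $M(v)$ be the smallest of them. It induces a connected subgraph, since the component of $v$ in it has no larger cut. Every $u\in M(v)$ has $\lambda(u)\le\lambda(v)$.

The following facts are standard.

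**Lemma 5.** *Let $v\neq r$, and let $Y$ be any vertex set.*

- *(a) If $v\in Y$, then $\delta(Y\cup M(v))\le\delta(Y)$, with equality only if $M(v)\subseteq Y$.*
- *(b) If $v\notin Y$, then $\delta(Y\setminus M(v))\le\delta(Y)$.*
- *(c) Any two sets $M(u),M(v)$ are nested or disjoint.*
- *(d) If $H'$ is $H$ with extra edges at $r$, then $M_{H'}(v)\subseteq M_H(v)$.*

*Proof.* For (a), use (1) and $\delta(Y\cap M(v))\ge\delta(M(v))$, which is strict unless $M(v)\subseteq Y$. For (b), use (2) and $\delta(M(v)\setminus Y)\ge\delta(M(v))$.

For (c), put $Y=M(u)$. If $v\in Y$, equality must hold in (a), so $M(v)\subseteq M(u)$. The case $u\in M(v)$ is symmetric. Otherwise (b) shows that $Y\setminus M(v)$ attains $\lambda(u)$, so it equals $Y$.

For (d), put $A=M_H(v)$ and $A'=M_{H'}(v)$. By (1), $\delta_H(A\cap A')\le\delta_H(A')$. No more extra edges leave $A\cap A'$ than leave $A'$. So $A\cap A'$ attains $\lambda_{H'}(v)$, and it equals $A'$. ∎

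We call the maximal members of $\{M(v):\lambda(v)<j\}$ the *$j$-low sets*. They partition $\{v:\lambda(v)<j\}$.

We also need three published results.

**Fact A** (Bang-Jensen, Frank and Jackson [1]). *Replace each edge of a multigraph by two opposite arcs. For any root $r$ and any $k\ge1$, there are $k$ arc-disjoint trees directed toward $r$, not necessarily spanning, such that each $v\neq r$ lies in exactly $\min\{k,\lambda(v)\}$ of them.*

This is the Eulerian case of their arborescence packing theorem. That theorem gives "at least", and arc-disjointness gives "at most".

**Fact B** (Gomory and Hu [12]; see [22, §15.4]). *For every nonempty set $K\subseteq V(H)$ there are a tree on $K$ and a map $\varphi:V(H)\to K$, equal to the identity on $K$, with the following property. For distinct $u,v\in K$, some edge on the tree path from $u$ to $v$ splits $K$ into two parts whose preimages form a minimum $u$–$v$ cut of $H$.*

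**Fact C** (Bezdrighin et al. [4, Theorem 1.5]). *In a graph with polynomially bounded weights, a spanner with $O(n)$ edges and polylogarithmic stretch can be computed deterministically in $\mathrm{polylog}(n)$ CONGEST rounds.*

Fact C lets us choose, in any subgraph of $N$, a set of $O(n)$ edges with the same connected components. To do so, give the edges of the subgraph weight $1$, and give all other edges a weight larger than the stretch.

## 4 Learning the Minimum Cuts to a Root

Let $U\subset V$. In this section $H$ is a connected multigraph consisting of $N[U]$, a root $r$, and some edges of $\partial_NU$ whose outer ends are redirected to $r$. We call the latter *root edges*. Every $v\in U$ has degree below $n$, so $1\le\lambda(v)<n$.

The root is played by a *host* $c\notin U$. We assume that $c$ *serves* $H$: in $O(n)$ rounds, all root edges can simultaneously carry $n$ words between their ends in $U$ and $c$, in either direction. This is immediate if all root edges are incident to $c$.

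A family of arc-disjoint trees directed toward $r$ is *installed* if the host knows the trees and each vertex of $U$ knows its incident arcs in each tree.

**Lemma 6.** *Suppose each $v\in U$ lies in $t(v)$ installed trees, and let $a_v\geq0$ be integers. In $O(n+\sum_va_v)$ rounds, every $v$ can send $a_vt(v)$ words to the host, or receive that many from it.*

*Proof.* Vertex $v$ places $a_v$ labeled words on each of its trees. Each tree then carries at most $A=\sum_v a_v$ words. As the trees are arc-disjoint, they can all move their words to the root edges in $O(n+A)$ rounds. Each root edge belongs to at most one tree, so $O(n+A)$ further rounds bring the words to the host. For the other direction, broadcast along the reversed trees. ∎

### 4.1 A Certificate for Rooted Cuts

We give each edge a *level*. Root edges have level $1$. For $i=1,\dots,2n$, apply Fact C to the edges of $N[U]$ that have no level yet, and give the chosen edges level $i$. Any remaining edges have level $\infty$. This takes $\tilde O(n)$ rounds, and one execution handles any number of disjoint sets $U$.

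Let $H_j$ consist of the edges of level at most $j$, where $j\le 2n$. It contains $O(jn)$ edges of $N[U]$, and

$$\delta_{H_j}(Y)\ge\min\{\delta_H(Y),j\}\quad\text{for every }Y.\tag{3}$$

Indeed, each of the first $j$ iterations takes an edge of $\partial_HY$, unless all of these edges already have a level.

The host cannot learn all of $H_j$, because some of it may lie behind small cuts. The next lemma shows that those edges are not needed. Here $\lambda$ and $M$ without subscripts refer to $H$.

**Lemma 7.** *Let $k\le2n$. Let $F$ be a spanning subgraph of $H$ containing every edge $uv$ of level at most $\min\{\lambda(u)+1,\lambda(v)+1,k\}$. Then for each $v\in U$:*

- *if $\lambda(v)\ge k$, then $\lambda_F(v)\ge k$;*
- *if $\lambda(v)<k$, then $\lambda_F(v)=\lambda(v)$ and $M_F(v)=M(v)$, and hence $\partial_HM(v)\subseteq F$.*

*Proof.* We use induction on $j=\min\{\lambda(v),k\}$. Let $Y=M_F(v)$.

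Consider a $j$-low set $X=M(h)$. By induction, $X=M_F(h)$ and $\partial_HX\subseteq F$. Since $v\notin X$, Lemma 5(c) applied in $F$ shows that $X$ is contained in $Y$ or is disjoint from it. So any edge of $\partial_HY$ with an end in $X$ lies in $\partial_HX$, and therefore in $F$.

Every other edge of $\partial_HY$ has $\lambda\ge j$ at both ends. It lies in $F$ if its level is at most $\min\{j+1,k\}$. By (3),

$$\lambda_F(v)=\delta_F(Y)\ge\min\{\delta_H(Y),\,j+1,\,k\}.$$

If $j=k$, the right side is $k$, as required.

If $j<k$, the left side is at most $j$, while $\delta_H(Y)\ge j$. This forces $\delta_H(Y)=\lambda_F(v)=j$. Thus $Y$ attains $\lambda(v)$ in $H$, which gives $M(v)\subseteq Y$. Also $\delta_F(M(v))\le j$, so $M(v)$ attains $\lambda_F(v)$ in $F$, which gives $Y\subseteq M(v)$. ∎

### 4.2 Doubling the Number of Trees

> **Algorithm 1** Explore$(H)$
>
> 1. Compute the edge levels, and report every root edge to the host.
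> 2. Install one spanning tree: run a BFS in $N[U]$ from the ends of the root edges, and report the tree to the host along itself.
> 3. For $k=1,2,4,\dots$ while $k<n$:
>    - (a) Each vertex lying in $k$ current trees reports its incident edges in $N[U]$ of level at most $2k$.
>    - (b) Let $F$ consist of all edges reported so far. The host applies Fact A to $F$ with parameter $2k$.
>    - (c) Using the current trees, the host sends each vertex its outgoing arc in each new tree that contains it. Vertices notify their parents, and the new trees become current.

**Lemma 8.** *Algorithm 1 runs in $\tilde O(n)$ rounds. At the end:*

1. *each $v\in U$ lies in exactly $\lambda(v)$ installed trees;*
2. *the host knows $\lambda(v)$, $M(v)$ and $\partial_HM(v)$ for all $v\in U$;*
3. *for each power of two $k<n$, the host knows every edge of level at most $2k$ that has an end $v$ with $\lambda(v)\ge k$.*

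*Proof.* We show that, at the start of iteration $k$, each $v$ lies in exactly $\min\{\lambda(v),k\}$ current trees. This holds for $k=1$.

Assume it holds through iteration $k$. Let $k'$ be the largest power of two that is at most $\min\{\lambda(v),k\}$. After Step 3(a), vertex $v$ has reported its edges of level at most $2k'$, and $2k'\ge\min\{\lambda(v)+1,2k\}$. So Lemma 7 applies with parameter $2k$, and it gives $\min\{\lambda_F(v),2k\}=\min\{\lambda(v),2k\}$. This proves the invariant for the new trees.

In the last iteration $2k\ge n>\lambda(v)$ for all $v\in U$. The invariant gives part 1, and Lemma 7 gives part 2. Steps 1 and 3(a) give part 3.

For the running time, apply Lemma 6. Step 3(a) reports $O(kn)$ edges in total, and each reporting vertex lies in $k$ trees, so $\sum_v a_v=O(n)$. In Step 3(c) the number of trees containing a vertex at most doubles, so $a_v=O(1)$. Each iteration therefore takes $O(n)$ rounds. ∎

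## 5 The Cluster Hierarchy

A *cluster* is a set $S\subseteq V$ with $N[S]$ connected, together with a *hub* $z\in S$ and a family of *spokes*. The spokes are $\delta_N(S)$ arc-disjoint directed paths starting at $z$. Each ends with a different edge of $\partial_NS$ and otherwise stays in $S$. The vertices of $S$ know their predecessor and successor on each spoke through them.

The set $V$ is a cluster, with any hub and no spokes. We will split each cluster with $|S|\ge2$ into one vertex, its *center*, and smaller clusters.

Fix such a cluster. Let $k_0\ge1$ be the smallest power of two with $8k_0\ge\delta_N(S)$. We write $\lambda_S$ for edge connectivity in $N[S]$, and $M_c(v)$ for the set $M(v)$ in $N[S]$ with root $c$.

### 5.1 Finding the Center

The center must be well connected to the hub, and it should also split $S$ evenly. Call $c\in S$ *$k$-balanced* if

- $\lambda_S(c,z)\ge k_0$, and
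- $|M_c(v)|\le|S|/2$ for every $v$ with $k_0\le\lambda_S(v,c)<k$.

The hub is $k_0$-balanced.

**Lemma 9.** *Let $k$ be a power of two with $k_0\le k<n$, and let $c$ be $k$-balanced. After Explore is run on $N[S]$ with root and host $c$, node $c$ can name a $2k$-balanced vertex.*

*Proof.* Let $K=\{v\in S:\lambda_S(v,c)\ge k\}$, so $c\in K$. Form $H'$ from $N[S]$ by contracting each $k$-low set. The *size* of a vertex set of $H'$ means the number of vertices of $S$ that it represents.

Contraction preserves the connectivity between any $u,v\in K$. To see this, take a minimum $u$–$v$ cut $Y$ in $N[S]$. By Lemma 5(a,b), each $k$-low set in turn can be added to $Y$ or removed from it without increasing the cut. These changes do not affect $Y\cap K$.

By Lemma 8, node $c$ knows the $k$-low sets, all edges leaving them, and all edges inside $K$ of level at most $2k$. By (3), it therefore knows $\min\{\delta_{H'}(Y),2k\}$ for every $Y$. So it can test each $c'\in K$ for the following property.

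> (∗) For every $v\in K$ with $\lambda_S(v,c')<2k$, some minimum $v$–$c'$ cut of $H'$ has size at most $|S|/2$ on the side of $v$.

Some vertex has this property. Apply Fact B to $H'$ and $K$, and give each $u\in K$ weight equal to the size of $\varphi^{-1}(u)$. The tree has a centroid, that is, a vertex whose removal leaves components of weight at most $|S|/2$. The centroid satisfies (∗).

We claim that any $c'\in K$ satisfying (∗) is $2k$-balanced. First,

$$\lambda_S(c',z)\ge\min\{\lambda_S(c',c),\lambda_S(c,z)\}\ge k_0.$$

Next, let $k_0\le\lambda_S(v,c')<2k$. If $v\in K$, the cut in (∗) is also a minimum cut in $N[S]$, and its side containing $v$ contains $M_{c'}(v)$.

If $v\notin K$, then $\lambda_S(v,c)<k\le\lambda_S(c,c')$, which implies $\lambda_S(v,c')=\lambda_S(v,c)$. The set $M_c(v)$ avoids $K$, so it is a minimum $v$–$c'$ cut and contains $M_{c'}(v)$. It has at most $|S|/2$ vertices because $c$ is $k$-balanced. ∎

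### 5.2 Splitting a Cluster

> **Algorithm 2** Split$(S)$
>
> 1. Set $c\leftarrow z$. For $k=k_0,2k_0,\dots$ while $k<n$, run Explore on $N[S]$ with root $c$, and replace $c$ by the vertex given by Lemma 9.
> 2. Declare $c$ the center. Run Explore on $N[S]$ with root $c$, and keep the trees.
> 3. Let $U=S\setminus\{c\}$. Form $H$ from $N$ by contracting $V\setminus U$ to a root. Run Explore$(H)$ with host $c$, and keep these trees too.
> 4. The *children* of $S$ are the maximal sets among the $M_H(v)$, $v\in U$. For each child $X$, the center chooses a hub $h$ with $X=M_H(h)$. It broadcasts the children and their hubs within $S$.
> 5. Each new hub sends a token along its path in each tree of Step 3 that contains it. The part of the path up to and including its first edge leaving $X$ becomes a spoke of $X$.

**Lemma 10.** *The children are clusters and partition $S\setminus\{c\}$. Algorithm 2 takes $\tilde O(n)$ rounds, simultaneously for any family of disjoint clusters. Afterwards, the following take $O(n)$ rounds using only edges of $N[S]$.*

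1. *For every edge of $\partial_NS$, its end in $S$ exchanges $O(n)$ words with $c$.*
2. *For every child $X$ and every edge of $\partial_NX$, its end in $X$ sends $O(|X|)$ words to $c$.*

*Proof.* Operation 1 is available after Step 2. The words travel along the spokes of $S$ to $z$, which then holds $O(n\,\delta_N(S))=O(nk_0)$ words. Either $z=c$, or $z$ lies in at least $k_0$ trees of Step 2 and Lemma 6 applies. The opposite direction is the same.

Every root edge of $H$ is incident to $c$ or belongs to $\partial_NS$. Hence $c$ serves $H$, and Step 3 is valid.

By Lemma 5(c), the children partition $U$, and each is connected. The hub $h$ of a child $X$ lies in $\lambda_H(h)=\delta_N(X)$ trees of Step 3. Its paths to the root are arc-disjoint, so they first leave $X$ along distinct edges. Thus Step 5 produces one spoke for each edge of $\partial_NX$.

For operation 2, the words travel along the spokes of $X$ to $h$. The hub now holds $O(|X|\,\delta_N(X))$ words and lies in $\delta_N(X)$ trees. Apply Lemma 6 with $a_h=O(|X|)$, noting that $\sum_X|X|<n$.

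There are $O(\log n)$ calls to Explore, which disjoint clusters make on a common schedule. They compute their edge levels together. All other communication for $S$ stays in $N[S]$. ∎

**Lemma 11.** *Every child $X$ of $S$ satisfies $|X|\le|S|/2$ or $\delta_N(X)<\delta_N(S)/2$.*

*Proof.* Let $X=M_H(h)$. After Step 1, the center is $k$-balanced for some $k\ge n$.

Suppose $\lambda_S(h,c)\ge k_0$. The graph $H$ is $N[S]$, rooted at $c$, with extra edges at the root. By Lemma 5(d), $X\subseteq M_c(h)$, so $|X|\le|S|/2$.

Now suppose $\lambda_S(h,c)<k_0$. Then $k_0>1$, so the minimality of $k_0$ gives $4k_0<\delta_N(S)$. Let $Y=M_c(h)$. Since $\lambda_S(z,c)\ge k_0$, the hub $z$ is outside $Y$.

Each edge from $Y$ to $V\setminus S$ ends a spoke of $S$, and these spokes enter $Y$ along distinct edges of $N[S]$. So there are at most $\delta_{N[S]}(Y)$ such edges. Therefore

$$\delta_N(X)=\lambda_H(h)\le\delta_N(Y)\le2\,\delta_{N[S]}(Y)<2k_0<\delta_N(S)/2.\qquad∎$$

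Start with $V$, and split clusters until only singletons remain. Every cluster $X\neq V$ has $1\le\delta_N(X)<n$. Along any chain of clusters the size can halve at most $\log n$ times, and there are at most $\log n$ consecutive steps of the other kind. The hierarchy thus has depth $O(\log^2n)$, and it is built deterministically in $\tilde O(n)$ rounds.

## 6 All Triples Shortest Paths and BC Ranking

### 6.1 All Triples Shortest Paths

The *parts* of a cluster $S$ with center $c$ are its children and $\{c\}$. A *portal* of a part $X$ is a vertex of $X$ incident to an edge of $\partial_NX$.

> **Algorithm 3** Triples$(G)$
>
> 1. Build the cluster hierarchy.
> 2. Apply Lemma 4 to $G$. Every vertex $q$ sends $T_V(q,\cdot)$ and $T_V(\cdot,q)$ to its neighbors.
> 3. For each depth in turn, and for all clusters $S$ of that depth with $|S|\geq2$ in parallel:
>    - (a) Apply Lemma 4 to the parts, treating all other vertices as singleton classes.
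>    - (b) For each child $X$ and each edge $pq\in\partial_NX$ with $p\in X$, send to the center the weighted arcs between $p$ and $q$, together with $T_X(p,\cdot)$ and $T_X(\cdot,p)$.
>    - (c) For each edge $pq\in\partial_NS$ with $p\in S$, send $T_V(q,\cdot)$ and $T_V(\cdot,q)$ from $p$ to the center.
> 4. The owner of a triple is the center of the smallest cluster containing at least two of its vertices.

**Lemma 12.** *The center of $S$ can compute $T_V(a,b)$ and $T_V(b,a)$ whenever $a\in S$ and $b\in V$ lies outside the part containing $a$.*

*Proof.* We first compute $T_S(a,p)$ for every $p\in S$ that is a portal or lies outside the part of $a$.

A walk in $G[S]$ factors uniquely at its arcs between different parts. Fix a nonempty sequence of such arcs. Each remaining piece of the walk stays in one part, and begins or ends at a portal. Hence the summary of the walks from $a$ to $p$ with this sequence is a $\otimes$-product of values that the center knows from Step 3(b) or from its own input.

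The empty sequence contributes only if $a$ and $p$ lie in the same part $X$. In that case $p$ is a portal, so $T_X(a,p)$ is known. Shortest walks have fewer than $n$ arcs, so a finite $\oplus$-sum over sequences gives $T_S(a,p)$.

A walk from $a$ to $b$ in $G$ either stays in $S$ or has a first arc leaving $S$. With $w$ denoting arc weights, this gives

$$T_V(a,b)=T_S(a,b)\ \oplus\bigoplus_{\substack{(p,q)\in E\\ p\in S,\ q\notin S}}T_S(a,p)\otimes(w(p,q),1)\otimes T_V(q,b),$$

where the first term is omitted if $b\notin S$. Each $p$ in the sum is a portal, and $T_V(q,b)$ was received in Step 3(c). The computation of $T_V(b,a)$ is symmetric. ∎

*Proof of Theorem 2.* Any two clusters containing at least two vertices of a given triple intersect. These clusters therefore form a chain, and the owner is well defined.

Let $S$ be the smallest of them. At most one vertex of the triple lies outside $S$, and no part of $S$ contains two of its vertices. These two conditions characterize the triples owned by the center, so it can recognize them. Lemma 12 applies to every pair in such a triple.

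By Lemma 10, Steps 3(b) and 3(c) take $O(n)$ rounds per depth. There are $O(\log^2n)$ depths, so the total is $\tilde O(n)$. Only Lemma 4 can use randomness, and truncation of counts does not affect distances. ∎

### 6.2 Exact BC Ranking

After Algorithm 3, each node $c$ computes its *share* $b_c(v)$ of each BC value. This is the exact sum of the terms $\sigma_{st}(v)/\sigma_{st}$ for which $c$ owns $\{s,v,t\}$. Then $BC(v)=\sum_cb_c(v)$.

The shares may be too long to transmit. However, a node can scale and round its own share at any precision without communicating, which lets us apply Nisan's method.

**Lemma 13.** *Suppose each node $c$ holds a rational $b_c(v)$ for every $v\in V$. Suppose that any two totals $\sum_cb_c(v)$ are equal or differ by an amount between $2^{-P}$ and $2^P$, for a known integer $P\le\mathrm{poly}(n)$. Then, w.h.p., all nodes can learn the order of the totals, including ties, in $O(n\log^3n)$ rounds with $O(\log n)$-bit messages.*

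*Proof.* To compare $u$ and $v$, put $x_c=b_c(u)-b_c(v)$ and $x=\sum_cx_c$. For an integer $j$, let $Z_j=\sum_c\lfloor2^jx_c\rfloor$. Then

$$Z_j\le2^jx<Z_j+n.\tag{4}$$

Call $j$ *small* if $|Z_j|\le n$. By (4), $-P$ is small, and $J=P+\lceil\log_2 4n\rceil$ is small exactly when $x=0$.

If $J$ is not small, use binary search to find $j$ such that $j$ is small and $j+1$ is not. The search keeps a small left endpoint and a right endpoint that is not small, so it needs no monotonicity. By (4), $|2^jx|<2n$, and so $n<|Z_{j+1}|<5n$. Again by (4), $x$ has the sign of $Z_{j+1}$.

We compute each $Z_j$ only modulo a prime $p>10n$, taking the residue of least absolute value. This residue equals $Z_j$ whenever $|Z_j|<5n$. A test for smallness can fail only if $j$ is not small and $p$ divides one of the nonzero integers $Z_j-i$, $|i|\le n$. Each of these has $\mathrm{poly}(n)$ bits.

Sort with Batcher's network [2], and then compare consecutive vertices to find the ties. This gives $O(\log^2n)$ stages of $O(n)$ comparisons. The binary searches of one stage run together, in $O(\log n)$ steps. Each step sums $O(n)$ residues on a BFS tree and broadcasts the results, which takes $O(n)$ rounds.

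The error-free execution makes polynomially many tests, so only polynomially many primes can cause a first error. One node chooses $p$ uniformly among the primes in $(10n,n^{\gamma'}]$, for a sufficiently large constant $\gamma'$, and broadcasts it. Then w.h.p. no test fails. ∎

*Proof of Theorem 1.* A shortest path from $s$ is determined by its vertex set, since distances from $s$ increase along it. So $\sigma_{\max}\le2^n$. A difference of two BC values is a sum of fewer than $2n^2$ fractions with denominators at most $2^n$, and its absolute value is at most $n^2$. Hence Lemma 13 applies with $P=2n^3$. Together with Theorem 2, this proves the first statement.

For the second statement, try $B=\lceil\log n\rceil,2\lceil\log n\rceil,4\lceil\log n\rceil,\dots$, applying Lemma 4 to $G$ until no count reaches $2^B$. Then run the algorithm with this $B$. Each round is simulated by $O(B/\log n)$ rounds with $O(\log n)$-bit messages. ∎

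### 6.3 Other Functions of Triples

Brandes' accumulation relies on the terms being linear in $\sigma_{st}(v)$. Algorithm 3 has no such restriction.

**Corollary 14.** *Assume $\sigma_{\max}\le2^B$. Let $I(v)=\sum_{s,t}f(s,v,t)$, summed over distinct $s,t\neq v$, where $f$ is a commonly known function of the three vertices and of the distances and counts among them.*

1. *If the values of $f$ are rationals with $\mathrm{poly}(n)$ bits, the exact ranking by $I$ can be found in $\tilde O(n)$ rounds w.h.p.*
2. *If they are integers with $O(B)$ bits, all values $I(v)$ can be found in $\tilde O(n)$ rounds. This is deterministic for unweighted graphs and dags, and otherwise holds w.h.p.*

*Proof.* Compute shares as before. Then use Lemma 13 for part 1, and $n$ pipelined sums for part 2. ∎

For example, part 2 counts, for every $v$, the pairs that send a majority of their shortest paths through $v$.

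Maxima over triples can be computed in the same way. In an undirected graph, the Gromov hyperbolicity with respect to a base point $o$ is such a maximum once $d(o,\cdot)$ has been broadcast. It is within a factor $2$ of the hyperbolicity of the graph [13]. So Theorem 2 gives a $2$-approximation of hyperbolicity in $\tilde O(n)$ rounds with $O(\log n)$-bit messages, deterministically for unweighted graphs and w.h.p. otherwise.

## 7 Lower Bounds

**Lemma 15.** *There is a family of $2^{\Omega(n^2)}$ unweighted undirected graphs of constant diameter, on a common set of $n$ vertices, in which a fixed vertex $v$ has pairwise different BC values. In all of them $v$ has degree two and the same neighbors.*

*Proof.* We use five layers. Layer 0 is $\{s_0,\dots,s_{k-1}\}$, and layer 4 is $\{t_0,\dots,t_{k-1}\}$. Layers 1–3 consist of five disjoint gadgets. In each of the first four, consecutive layers are completely joined, including to layers 0 and 4, except where the table says otherwise.

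| Gadget | Sizes in layers 1, 2, 3 | Exception | Paths of length 4 from $s_i$ to $t_j$ |
|---|---|---|---|
| 1 | $k,k,k$ | none | $k^3$ |
| 2 | $k,k,1$ | $s_i$ has only $i$ neighbors in it | $ki$ |
| 3 | $1,1,k$ | $t_j$ has only $j$ neighbors in it | $j$ |
| 4 | $1,1,1$ (vertices $p,v,q$) | none | $1$ |

Gadget 5 encodes bits $a_{ij}$. It has paths $s_is_i's_i''$, edges $t_j't_j$, and the edge $s_i''t_j'$ exactly when $a_{ij}=1$.

Take $k=\lfloor(n-6)/11\rfloor$, and pad layer 2 to reach $n$ vertices. Finally, make each of layers 1–3 a clique, leaving out $p,v,q$. The diameter is constant, $d(s_i,t_j)=4$, and

$$\sigma_{s_it_j}=\mu_{ij}+a_{ij},\qquad\text{where }\mu_{ij}=k^3+ki+j+1.$$

A shortest path with $v$ in its interior and neither end in $\{p,q\}$ contains some subpath $s_i\,p\,v\,q\,t_j$. It cannot continue beyond $s_i$, because every vertex of layer 1 is within distance 4 of $t_j$. By symmetry it cannot continue beyond $t_j$. Therefore

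$$BC(v)=2\sum_{i,j}\frac1{\mu_{ij}+a_{ij}}+R,\tag{5}$$

where $R$ comes from the pairs containing $p$ or $q$. It is a sum of $O(n)$ fractions with polynomially bounded numerators and denominators, so it takes at most $2^{O(n\log n)}$ values. It remains to show that the sum in (5) takes $2^{\Omega(k^2)}$ values.

The $\mu_{ij}$ are the $k^2$ integers in the interval $I=(k^3,k^3+k^2]$. Call such an integer *good* if it has a prime factor larger than $k^2$, and let $g$ be the number of good integers. We bound $g$ by the classical binomial coefficient argument of Erdős.

We have $\binom{k^3+k^2}{k^2}\ge k^{k^2}$. Every prime power dividing this coefficient is at most $k^3+k^2\le2k^3$. There are $O(k^2/\log k)$ primes up to $k^2$, so together they contribute a factor $2^{O(k^2)}$. The larger primes contribute at most the product of the good integers, which is at most $(2k^3)^g$. Hence $g=\Omega(k^2)$.

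Choose a set $\Gamma$ of $\Omega(k^2)$ good integers of the same parity, omitting $k^3+k^2$. Let $a_{ij}$ vary freely when $\mu_{ij}\in\Gamma$, and set it to $0$ otherwise. All denominators of the sum in (5) then lie in $I$.

Suppose two assignments differ at $\mu\in\Gamma$. Since $\mu-1\notin\Gamma$, the denominator $\mu$ occurs once in one sum and never in the other. A prime factor of $\mu$ larger than $k^2$ divides no other integer in $I$. It therefore divides the reduced denominator of exactly one of the two sums, so the sums differ. ∎

*Proof of Theorem 3.* Let $\tau$ be the number of rounds.

**Part 1.** Fix the random bits so that the algorithm is correct on at least $2/3$ of the family in Lemma 15. Vertex $v$ always has the same local input, and it receives $O(\tau B)$ bits. It produces $2^{\Omega(n^2)}$ different outputs, so $\tau=\Omega(n^2/B)$.

**Part 2.** Two players each choose a graph from the family on $n'=n/2$ vertices, and an edge joins their vertices $v$ and $v'$. This adds $2n'(n'-1)$ to both BC values. So the values are equal exactly when the players chose the same graph. The players can simulate the algorithm with $O(\tau B)$ bits, whereas deterministic Equality on this family needs $\Omega(n^2)$ bits.

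**Part 3.** Each player chooses an arbitrary graph on $n/2-1$ vertices and adds a universal vertex. An edge joins the two universal vertices. Each player has $W=2^{\Omega(n^2)}$ choices.

In a successful execution, the nodes on one side together output all distances within the other side. Indeed, suppose no node on the left outputs the distance of some pair on the right. Then every quadruple consisting of this pair and two left vertices is handled on the right.

Fix the random bits so that at least $\frac23W^2$ inputs succeed. On each of them, the transcript of the joining edge and one player's graph determine the other player's graph, through the outputs. So each transcript occurs on at most $2W$ successful inputs. There are thus at least $W/3$ transcripts, which gives $\tau B=\Omega(n^2)$. ∎

The values in Lemma 15 lie in $[0,n^2]$, so two of them differ by at most $2^{-\Omega(n^2)}$. Joining those two graphs as in Part 2 gives the small gap mentioned in the introduction.

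## 8 Conclusion

When a message can hold a shortest path count, the exact BC ranking can be computed in $\tilde O(n)$ rounds with randomization. With $O(\log n)$-bit messages, exact values and deterministic ranking both need nearly quadratic time, even when the counts are polynomial. The algorithm rests on the fact that all triples shortest paths also takes $\tilde O(n)$ rounds, which fails for quadruples.

We have not optimized the logarithmic factors. For exponentially large counts and $O(\log n)$-bit messages, our bound is no better than collecting the graph. Also, the algorithms of [20] work in the broadcast CONGEST model, while ours send different words on different edges. We do not know whether Theorem 2 holds in the broadcast model.
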